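# Sparse Super-Graphs for Multiscale Viterbi Decoding via Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how far a graph can be coarsened for the purpose of localizing a path. The multiscale Viterbi decoder replaces a graph on $n$ nodes by a super-graph of clusters, and it needs both small clusters and few super-edges. On typical regular graphs, no partition provides both. We ask what happens when clusters may overlap, and we determine the answer up to polylogarithmic factors. For clusters of size $s$ and $N=n/s$, every graph of fixed maximum degree $d\ge3$ has a super-graph that carries all of its paths and has about
$$\min\Big\{n,\ N\exp\big(2\sqrt{\log(d-1)\,\log N}\big)\Big\}$$
super-edges. Almost every $d$-regular graph needs this many, whereas a partition needs about $\min\{n,N^{2-2/d}\}$ or more. As a consequence, on any $d$-regular graph, the decoder can reach vanishing normalized Hamming error with $n^{1-\alpha}$ super-edges if and only if the signal-to-noise ratio $\mu/\sigma$ exceeds $\sqrt{2\alpha\log n}$ by a diverging amount.

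## I. Introduction

Many tracking problems in sensor, road and communication networks amount to recovering the trajectory of an agent on a graph from noisy readings at the nodes. The maximum likelihood trajectory is found by the Viterbi algorithm [2], which processes every edge at every time point. To reduce this cost, Yang, Chen, Maddah-Ali, Grover, Kar and Kovačević [1] proposed *multiscale Viterbi decoding*. Their decoder partitions the nodes into clusters, keeps the largest reading in each cluster, and runs dynamic programming on the super-graph formed by the clusters.

The method places two demands on the clusters. They must be small, so that the agent's reading is not masked by noise. The super-graph must also be sparse, so that the search is fast and has few false paths to reject. Square cells meet both demands on a geometric graph. Section V of [1] points out the difficulty on other graphs: a single edge between two clusters creates a super-edge, so classical partitioning methods give dense super-graphs. All the schemes considered there are non-overlapping.

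In this paper, we observe that the decoder does not need disjoint clusters. It only needs every path of the graph to be followed by some path of the super-graph. We therefore ask: *if clusters may overlap, how sparse can the super-graph be?*

First, we show that every bounded-degree graph can be coarsened almost as well as a lattice. The super-graph is a butterfly network, and only the contents of its clusters depend on the graph (Theorem 2). We also bound the Hamming error of the decoder for arbitrary overlapping clusters and worst-case paths (Theorem 1).

Then, we prove our main result: on random regular graphs the construction is optimal, up to polylogarithmic factors, for every cluster size (Theorem 3). The bound applies to all super-graphs, including irregular ones with hubs. The table gives the number of super-edges for clusters of size at most $s$. Here $N=n/s$, $b=d-1$, and polylogarithmic factors are suppressed.

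| Graph | Clusters | Super-edges |
|---|---|---|
| Square lattice | square cells | $N$ |
| Almost every $d$-regular graph | disjoint | at least $\min\{n,N^{2-2/d}\}$ |
| Every graph of maximum degree $d$ | overlapping | at most $\min\{n,Ne^{2\sqrt{\log b\log N}}\}$ |
| Almost every $d$-regular graph | overlapping | at least $\min\{n,Ne^{2\sqrt{\log b\log N}}\}$ |

Finally, we find the signal-to-noise ratio (SNR) that the decoder needs in order to shrink the dynamic program by a factor $n^\alpha$. Partitions need strictly more (Corollary 1).

The closest line of work concerns twin-width. Counting shows that typical regular graphs have no good quotients [4]. Hendrey, Norin, Steiner and Turcotte [3] proved that almost all $d$-regular graphs have twin-width $n^{(d-2)/(2d-2)+o(1)}$, and that this is the worst case. The second row of the table is a form of their obstruction, and we do not claim its exponent as new. Our construction also borrows their use of random labels shared by nearby nodes, which we combine with digit-by-digit routing on the butterfly [14]. These counting arguments do not extend to overlapping clusters, because describing the clusters can take more bits than describing the graph. Our lower bound instead counts a sparse random sample of cluster memberships.

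Merging trellis states by partitions is classical [5], [6]. Overlapping clusters appear in sparse covers [7]–[9], which trade radius against overlap. They also appear in finite abstractions of control systems [10], for which [11] gives information-theoretic size limits in continuous state spaces. Statistical limits for detecting paths from uncoarsened data are studied in [12], [13]. To our knowledge, the extremal problem solved here has not been posed before.

## II. System Model and Problem Formulation: Path-Signals and Coarsenings

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes, none of them isolated. As in [1], a *path* is a sequence of consecutively adjacent nodes, and it may revisit nodes. An agent follows an unknown deterministic path $\mathbf p^*=(v_1^*,\dots,v_T^*)$. We observe
$$y_t(v)=\mu\,\mathbf 1\{v=v_t^*\}+\sigma z_t(v),$$
where the $z_t(v)$ are independent standard Gaussians. An estimate $\hat{\mathbf p}\in\mathcal V^T$ need not be a path. Its error is the Hamming distance $D_H(\hat{\mathbf p},\mathbf p^*)=|\{t:\hat v_t\ne v_t^*\}|$.

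**Definition 1.** (Coarsening) A *coarsening* of $\mathcal G$ is a directed super-graph $\Gamma$, with self-loops allowed, together with a cluster $\mathcal V_X\subseteq\mathcal V$ for each super-node $X$. We require that every path $(v_t)$ in $\mathcal G$ has a *lift*, that is, a directed path $(X_t)$ in $\Gamma$ with $v_t\in\mathcal V_{X_t}$ for all $t$. It is an *$s$-coarsening* if all clusters have at most $s$ nodes.

We use the following parameters.

- $m$ and $M$ are the numbers of super-nodes and super-edges.
- $k(X)$ is the out-degree of $X$, and $k$ is the maximum out-degree.
- The *overlap* $q$ is the largest number of clusters containing one node. The *average overlap* is $\bar q=\frac1n\sum_X|\mathcal V_X|$.

The super-graphs of [1], with each edge oriented both ways, are coarsenings with $q=1$. Every path can be extended, so it has a lift that avoids super-nodes of out-degree zero. We repeatedly delete these super-nodes, and those with empty clusters. Thus $k(X)\ge1$ and $n/s\le m\le M$.

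Throughout, $d\ge3$ is fixed, and implied constants may depend on $d$. Logarithms are natural unless marked. We write
$$b=d-1,\qquad N=n/s,\qquad \Psi(N)=N\exp\big(2\sqrt{\log b\,\log N}\big).$$

## III. Multiscale Viterbi Decoding with Overlapping Clusters

The decoder of [1] applies to any coarsening without change.

> **Algorithm 1.** Multiscale Viterbi Decoding on a Coarsening
>
> **INPUT:** A coarsening and observations $y_1,\dots,y_T$.
>
> 1. Compute $u_t(X)=\max_{v\in\mathcal V_X}y_t(v)$ for all $t$ and $X$.
> 2. By dynamic programming, find a directed path $(\hat X_t)$ in $\Gamma$ that maximizes $\sum_tu_t(\hat X_t)$.
>
> **OUTPUT:** $\hat v_t=\arg\max_{v\in\mathcal V_{\hat X_t}}y_t(v)$, for $t=1,\dots,T$.

Step 2 takes $O(M)$ operations per time point.

**Remark 1.** Step 1 reads all $n$ observations, as in [1], but it need not scan every cluster. Group the clusters by size into classes $[a,2a)$ with $a=1,2,4,\dots$. For class $a$, list the observations above the level that noise exceeds with probability $\log(2a)/a$. These lists are nested and have expected total length $O(n)$. Send each listed value to the clusters of that class that contain its node. A cluster receives $O(\log 2a)$ values on average. With probability at most $1/(2a)$ it receives none, and only then do we scan it. Hence Step 1 takes $O(n+m\log 2s)$ expected operations per time point, whatever the overlap.

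### A. An Upper Bound on the Localization Error

**Theorem 1.** (Hamming distance in Algorithm 1) Consider an $s$-coarsening, let $D\ge\max\{2,qks\}$, and suppose that $g=\mu/\sigma-\sqrt{2\log D}>0$. For every true path,
$$\frac1T\,\mathbb E\,D_H(\hat{\mathbf p},\mathbf p^*)\le\frac3g\Big(2e^{-g^2/18}+\frac{\log n}{T}\Big).$$

*Proof.* Take $\sigma=1$. Let $\mathcal S\subseteq\mathcal V^T$ be the set of sequences that have a lift. Then $\mathbf p^*\in\mathcal S$, and $\hat{\mathbf p}$ maximizes $\sum_ty_t(v_t)$ over $\mathcal S$. In these sequences, each node has at most $D$ possible successors. Put $\lambda=\sqrt{2\log D}+g/3>1$ and
$$W=\sum_{\mathbf p\in\mathcal S}\ \prod_{t:\,v_t\ne v_t^*}e^{\lambda z_t(v_t)-\lambda^2}\ \ge1 .$$
Each factor has mean $e^{-\lambda^2/2}$, so
$$\mathbb EW\le n\big(1+De^{-\lambda^2/2}\big)^T\le n\exp\big(Te^{-g^2/18}\big).$$
Let $\Delta=\{t:\hat v_t\ne v_t^*\}$. Comparing $\hat{\mathbf p}$ with $\mathbf p^*$ gives
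$$\mu|\Delta|\le\sum_{t\in\Delta}\big(z_t(\hat v_t)-z_t(v_t^*)\big)\le\Big(\lambda+\frac g3\Big)|\Delta|+\frac{\log W}{\lambda}+\sum_{t=1}^T\Big(-z_t(v_t^*)-\frac g3\Big)_+ .$$
Each term of the last sum has mean at most $e^{-g^2/18}$. Since $\mu-\lambda-g/3=g/3$ and $\mathbb E\log W\le\log\mathbb EW$, the claim follows. ∎

For the square cells of [1], $q=1$ and $k\le9$. Theorem 1 then places the required SNR near $\sqrt{2\log(9s)}$, compared with $2\sqrt{\log(9s)}$ in [1, Corollary 1]. For what follows, the important feature is that the overlap enters only through $\log q$.

### B. A Butterfly Super-Graph for Every Bounded-Degree Graph

We cut time into blocks of $j$ steps. During a block, the super-node changes one digit at a time, from the label of the block's first position to the label of its last.

**Definition 2.** (Butterfly coarsening) Fix integers $k\ge2$ and $j\ge1$, and labels $h:\mathcal V\to[k]^j$. The super-nodes are the pairs $(i,x)$ with $0\le i<j$ and $x\in[k]^j$. There is a super-edge from $(i,x)$ to $(i+1\bmod j,\,x')$ whenever $x$ and $x'$ agree outside coordinate $i+1$.

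An *$i$-triple* is a triple of nodes $(u,v,u')$ with $\operatorname{dist}(u,v)\le i$ and $\operatorname{dist}(v,u')\le j-i$. Its *address* is
$$\big(h_1(u'),\dots,h_i(u'),\,h_{i+1}(u),\dots,h_j(u)\big).$$
The cluster of $(i,x)$ consists of the middle nodes of the $i$-triples with address $x$.

**Lemma 1.** Suppose $\mathcal G$ has maximum degree at most $d$. Definition 2 gives a coarsening with out-degrees at most $k$, with $M\le jk^{j+1}$, and with $q\le9jb^j$. If the labels are independent and uniform, then with probability at least $1/2$ all clusters have size at most
$$18b^j\big(nk^{-j}+\log(2jk^j)\big).\tag{1}$$

*Proof.* Index a path as $v_0,v_1,\dots$, and pad it by repeating its last node. At time $t=aj+i$, choose the super-node $(i,x)$, where $x$ is the address of the $i$-triple $(v_{aj},v_t,v_{(a+1)j})$. Only coordinate $i+1$ can change at the next step, including when $i=j-1$. So this is a lift.

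A ball of radius $i$ has at most $1+d(b^i-1)/(b-1)\le3b^i$ nodes. Hence at most $9b^j$ of the $i$-triples have a given node in a given position. This bounds $q$.

For the cluster sizes we use the coloring argument of [15]. Color the $i$-triples greedily with $\chi=18b^j$ colors, so that triples with the same first node, or the same last node, get different colors. First nodes supply only digits after position $i$, and last nodes supply only digits up to position $i$. Therefore the addresses within a color class are independent and uniform.

Let $Y=\sum_cY_c$ count the $i$-triples with address $x$, split by color. Then $\mathbb EY\le9nb^jk^{-j}$, and Hölder's inequality gives
$$\mathbb Ee^{Y/\chi}\le\prod_c\big(\mathbb Ee^{Y_c}\big)^{1/\chi}\le e^{(e-1)\mathbb EY/\chi}\le e^{nk^{-j}}.$$
So $Y$ exceeds (1) with probability at most $1/(2jk^j)$. A union bound over the $jk^j$ super-nodes completes the proof. ∎

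Relative to the ideal value $N$, the construction loses a factor of about $b^j$ through overlap and about $N^{1/j}$ through degree. We now balance the two.

**Theorem 2.** (Sparse super-graphs) Let $n$ be sufficiently large and $1\le s\le n$. Every graph of maximum degree at most $d$ has an $s$-coarsening with
$$M=O\big(\sqrt{\log n}\big)\cdot\min\{n,\Psi(N)\}\qquad\text{and}\qquad q,k\le e^{O(\sqrt{\log n})}.$$

*Proof.* If $\Psi(N)>n$, use singleton clusters. Otherwise define $\rho>0$ by $b^{\rho^2}=36N$, and set
$$j=\lceil\rho\rceil,\qquad \kappa=b^{1+\rho^2/j},\qquad k=\lceil\kappa\rceil .$$
Since $\rho-1\le\rho^2/j\le\rho$, we have $b^\rho\le\kappa\le b^{\rho+1}$. Also $\kappa^j=36Nb^j$, and
$$(k/\kappa)^j\le e^{j/\kappa}\le\exp\big((\rho+1)2^{-\rho}\big)<3.$$
It follows that $jk^{j+1}=O(jNb^{2\rho})=O(\sqrt{\log n})\,\Psi(N)$. The bounds on $q$ and $k$ follow from $\rho=O(\sqrt{\log n})$.

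The first term of (1) is at most $s/2$. The assumption $\Psi(N)\le n$ says that $s\ge\exp(2\sqrt{\log b\log N})$. This gives $b^{2\rho}=O(s)$, and it forces $s\to\infty$ as $n=sN\to\infty$. So the second term of (1) is $O(\rho^2b^\rho)=O(s^{3/4})$, which is at most $s/2$ for large $n$. ∎

## IV. A Case Study on Random Regular Graphs

In this section, $\mathcal G$ is a uniformly random $d$-regular graph on $n$ nodes, with $dn$ even. "With high probability" means with probability tending to $1$, and we assume throughout that $n$ is large.

### A. Analysis of the Number of Super-Edges

**Theorem 3.** (Optimality of the butterfly) With high probability, for every $1\le s\le n$, every $s$-coarsening of $\mathcal G$ satisfies
$$M\ge(\log n)^{-20}\min\{n,\Psi(N)\}.\tag{2}$$
If in addition $M\le n/(\log n)^6$, then
$$\bar q\ge(\log n)^{-23}\,N^{\log b/\log(bk)}.\tag{3}$$

Theorem 2 and (2) determine the minimum number of super-edges up to a polylogarithmic factor. In particular, the constant $2$ in $\Psi$ is exact. Inequality (3) explains the loss relative to a lattice: a super-graph with small degrees must have large overlap.

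The proof has three steps. We show that a small set of cluster memberships can predict only a few edges of $\mathcal G$. We extend this by sampling to a weighted statement about all memberships. We then use the weighted statement to encode paths of $\mathcal G$, and compare with the number of paths.

Put
$$L=\lceil\log_2n\rceil,\qquad K=N/L^4,\qquad\tau=L^2 .$$

**Definition 3.** (Items and links) An *item* is a pair $(u,X)$ with $u\in\mathcal V_X$. A *link* from $(u,X)$ to $(u',X')$ is a self-avoiding path in $\mathcal G$ from $u$ to $u'$, with $\ell\ge1$ steps, such that $\Gamma$ has a directed path $X=X_0,\dots,X_\ell=X'$ satisfying
$$\prod_{t=0}^{\ell-1}\big(b\,k(X_t)\big)\le K.\tag{4}$$

No condition is placed on the intermediate clusters. Note that (4) implies $b^\ell\le n/L^4$, and hence $\ell\le L$.

A path is *non-backtracking* if it never immediately reverses a step. Call it *rigid* if it is self-avoiding and each of its segments with $\ell$ steps, where $b^\ell\le n/L^4$, is the only self-avoiding $\ell$-step path between its endpoints.

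**Lemma 2.** With high probability, $\mathcal G$ has both of the following properties.

(a) At least $3/4$ of the non-backtracking paths with $\tau$ steps are rigid.

(b) For every $s$, every $s$-coarsening with $M\le n$, and all sets $\mathcal A,\mathcal B$ of items, at most $8dL^2(M+|\mathcal A|+|\mathcal B|)$ edges lie on links from $\mathcal A$ to $\mathcal B$.

*Proof.* See Supplementary Section V. The idea for (b) is that each link containing a new edge is an unlikely coincidence, while $\Gamma$, $\mathcal A$ and $\mathcal B$ have short descriptions. The clusters themselves are never enumerated. ∎

For the next two lemmas, fix a graph with these properties and an $s$-coarsening with $M\le n/L^5$. An *arc* is an edge of $\mathcal G$ with a direction.

**Lemma 3.** Let $w\ge0$ be weights on items with $\sum_Xw(u,X)=1$ for every node $u$. There is a set of *busy* arcs, forming a fraction at most $192/L^3$ of all arcs, with the following property. Call an ordered pair of items $(\xi,\zeta)$ *clean* if some link from $\xi$ to $\zeta$ uses no busy arc. Then
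$$\sum_{(\xi,\zeta)\text{ clean}}w(\xi)w(\zeta)\le3d^2L^{10}n.\tag{5}$$

*Proof.* See Supplementary Section VI. ∎

For a lift $(X_t)$, put $c_t=\log(b\,k(X_t))>0$. Call a sequence of times $0=t_0<\dots<t_r=\tau$ *admissible* if $\sum_{t_{i-1}\le t<t_i}c_t\le\log K$ for every $i$.

**Lemma 4.** There are a lift $(X_0,\dots,X_\tau)$ and positive numbers $a_0,\dots,a_\tau$ such that
$$a_t\le\log(L^{18}\bar q),\qquad a_t+c_t\le\log(bL^{18}M/N),\tag{6}$$
and such that every admissible sequence satisfies
$$\sum_{i=0}^ra_{t_i}\ge\tau\log b.\tag{7}$$

*Proof.* Fix one lift for each of the $ndb^{\tau-1}$ non-backtracking paths $(v_0,\dots,v_\tau)$. Choose such a path uniformly at random, and let $\xi_t=(v_t,X_t)$. Each $v_t$ is a uniform node, and each step is a uniform arc. Hence Lemma 3 applies to
$$w(\xi)=\frac n{\tau+1}\sum_{t=0}^\tau\Pr(\xi_t=\xi).$$
Let $R(\xi)=\sum_{\zeta:\,(\xi,\zeta)\text{ clean}}w(\zeta)$. For any $f\ge0$, Markov's inequality gives
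$$\Pr\Big(\max_tf(\xi_t)>x\Big)\le\frac{\tau+1}{nx}\sum_{\xi:\,w(\xi)>0}w(\xi)f(\xi).$$
We apply this to $f=R$, to $f=1/w$, and to $f(u,X)=k(X)/w(u,X)$. The sums on the right are at most $3d^2L^{10}n$, $n\bar q$ and $sM$, respectively. So with probability $1-O(1/L)$, for all $t$,
$$R(\xi_t)\le L^{13},\qquad\frac1{w(\xi_t)}\le L^3\bar q,\qquad\frac{k(X_t)}{w(\xi_t)}\le\frac{L^3M}N.\tag{8}$$
The path uses a busy arc with probability at most $192/L$.

Call a path *typical* if it is rigid, uses no busy arc, and satisfies (8). By Lemma 2(a), there are at least $nb^\tau/2$ typical paths. For each of them, the numbers $a_t=\log(L^{15}/w(\xi_t))$ are positive and satisfy (6).

A *record* is a sequence $(\zeta_0,\ell_1,\zeta_1,\dots,\ell_r,\zeta_r)$ with $r\ge1$ such that, for each $i\ge1$, we have $\ell_i\in[L]$, the pair $(\zeta_{i-1},\zeta_i)$ is clean, and $R(\zeta_{i-1})\le L^{13}$. Give it the mass
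$$\prod_{i=0}^r\big(L^{-15}w(\zeta_i)\big).$$
Summing over the last pair $(\ell_r,\zeta_r)$ contributes a factor of at most $L\cdot L^{13}\cdot L^{-15}=1/L$. The total mass of all records is therefore at most $nL^{-15}\sum_{r\ge1}L^{-r}<n/2$.

A typical path with an admissible sequence produces the record with $\zeta_i=\xi_{t_i}$ and $\ell_i=t_i-t_{i-1}$. Its mass is $\exp(-\sum_ia_{t_i})$. By rigidity, different typical paths never produce the same record. If every typical path had an admissible sequence violating (7), the total mass would exceed $(nb^\tau/2)\,b^{-\tau}=n/2$, a contradiction. ∎

It remains to choose the times. Since the degrees along the lift may vary widely, we measure time by a clock that advances by $c_t$ at step $t$.

*Proof of Theorem 3.* If $M>n/L^5$, then (2) holds and the hypothesis of (3) fails. So assume $M\le n/L^5$, and take the lift given by Lemma 4.

Suppose that $c^*\ge\max_tc_t$ and $J=\log K-c^*>0$. Put $\Lambda_t=c_0+\dots+c_{t-1}$, and let $\theta$ be uniform on $[0,J)$. Select the times $0$ and $\tau$, and every $0<t<\tau$ for which $[\Lambda_t,\Lambda_{t+1})$ meets $\theta+J\mathbb Z$.

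If $t<t'$ are consecutive selected times, then $[\Lambda_{t+1},\Lambda_{t'})$ misses $\theta+J\mathbb Z$. Hence $\Lambda_{t'}-\Lambda_t\le c^*+J=\log K$, and the selection is admissible. Each interior time is selected with probability at most $c_t/J$. Averaging (7) over $\theta$ yields
$$\tau\log b\le a_0+a_\tau+\frac1{\log K-c^*}\sum_{t=1}^{\tau-1}a_tc_t.\tag{9}$$

We first prove (2). If $K<1$, then $N<L^4$ and $\Psi(N)\le LN\le LM$, so (2) holds. Otherwise, let $F=\log(bL^{18}M/N)$. We claim that
$$F+2\log b+1\ge2\sqrt{\log b\,\log K}.\tag{10}$$
If $F\ge\log K$, this follows from the inequality of arithmetic and geometric means. If $F<\log K$, use (9) with $c^*=F$. By (6), $a_t\le F$ and $a_tc_t\le F^2/4$. Therefore
$$F^2\ge4(\log K-F)\Big(\log b-\frac{2F}\tau\Big)\ge4\log b\log K-4F\log b-2F,$$
where we used $8\log K\le2\tau$. This implies (10).

Since $\sqrt{\log K}\ge\sqrt{\log N}-2\sqrt{\log L}$, inequality (10) gives
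$$\log(M/N)\ge2\sqrt{\log b\,\log N}-18\log L-O\big(\sqrt{\log L}\big),$$
which proves (2).

For (3), let $F'=\log(L^{18}\bar q)>0$, $c^*=\log(bk)$ and $x=(\log K)/c^*-1\le L$. If $x>0$, then (9) gives $\log b\le2F'/\tau+F'/x$. Hence
$$F'\ge\frac{x\log b}{1+2x/\tau}\ge(x-2)\log b.$$
The inequality $F'\ge(x-2)\log b$ is trivial if $x\le0$. In both cases, $\bar q\ge b^{-3}L^{-22}N^{\log b/\log(bk)}$, which proves (3). ∎

**Remark 2.** Theorem 3 cannot be deduced from expansion alone. An $s$-fold covering graph of a $d$-regular graph can be an expander, yet its fibers form a partition with only $dN$ super-edges.

For comparison, we record the bound for partitions. The quantity $N^{2-2/d}$ falls below $n$ only when $s>n^{(d-2)/(2d-2)}$, which is the scale identified in [3].

**Theorem 4.** (Non-overlapping clusters) There is $c=c(d)>0$ such that, with high probability, for every $s$, every $s$-coarsening with $q=1$ satisfies
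$$M\ge\min\{n/\log n,\ cN^{2-2/d}\}.$$

*Proof.* See Supplementary Section VII. ∎

### B. Analysis of the Required Signal-to-Noise Ratio

Consider a sequence of problems with $n\to\infty$ and $T\ge\log n$. We say that Algorithm 1 *succeeds* if $\max_{\mathbf p^*}\mathbb E\,D_H(\hat{\mathbf p},\mathbf p^*)/T\to0$.

**Corollary 1.** Fix $\alpha\in(0,1)$ and any sequence of $d$-regular graphs.

(a) There are coarsenings with $M\le n^{1-\alpha}$ on which Algorithm 1 succeeds if and only if
$$\mu/\sigma-\sqrt{2\alpha\log n}\to\infty.$$

(b) Suppose the graphs satisfy the conclusion of Theorem 4. Then success with $M\le n^{1-\alpha}$ and non-overlapping clusters requires
$$\mu/\sigma-\sqrt{2\alpha'\log n}\to\infty,\qquad\text{where }\ \alpha'=\alpha+(1-\alpha)\frac{d-2}{2d-2}.$$

*Proof.* (a) Apply Theorem 2 with $s=\lceil n^\alpha\exp(3\sqrt{\log b\log n})\rceil$. Then $M\le n^{1-\alpha}$ for large $n$, and $\log(qks)=\alpha\log n+O(\sqrt{\log n})$. Thus $\sqrt{2\log(qks)}-\sqrt{2\alpha\log n}$ is bounded, and Theorem 1 gives sufficiency.

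For necessity, let the true path be a stationary random walk, so that $v_t^*$ is uniform. The output $\hat v_t$ lies in the set of cluster maximizers. This set depends only on $y_t$ and has at most $m\le n^{1-\alpha}$ elements. With the signal removed, it would contain $v_t^*$ with probability at most $n^{-\alpha}$.

The likelihood ratio between the laws of $(v_t^*,y_t)$ with and without the signal is increasing in $y_t(v_t^*)$. Writing $Q$ for the Gaussian tail function, the Neyman–Pearson lemma gives
$$\Pr(\hat v_t=v_t^*)\le Q\big(Q^{-1}(n^{-\alpha})-\mu/\sigma\big).$$
Since $Q^{-1}(n^{-\alpha})=\sqrt{2\alpha\log n}+o(1)$, the condition is necessary.

(b) By Theorem 4, the largest cluster has size $s=\Omega(n^{\alpha'})$. Let the agent alternate between a node $u$ of this cluster and a neighbor of $u$. No other cluster contains $u$, so the decoder can output $u$ only if its reading exceeds the other $s-1$ readings in the cluster. When the agent is at $u$, their maximum is $\sigma(\sqrt{2\log s}+o(1))$ in probability. Success therefore requires $\mu/\sigma-\sqrt{2\log s}\to\infty$. ∎

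For $d=3$ and $\alpha=1/5$, every partition needs asymptotically at least twice the power $\mu^2/\sigma^2$ that suffices with overlap. The ratio $\alpha'/\alpha$ is unbounded as $\alpha\to0$.

**Remark 3.** These results are asymptotic, and we have not optimized the logarithmic factors. The lower bounds concern coarsenings fixed before the data are seen. They do not cover decoders that prune the search adaptively.

## V. Supplementary: Proof of Lemma 2

We use the configuration model [16]. Each node has $d$ half-edges, indexed by $\mathbb Z_d$, and all half-edges are paired uniformly at random. For fixed $d$, the result is a simple graph with probability bounded away from zero, and conditioned on being simple it is uniform. It therefore suffices to prove the lemma in this model.

An *itinerary* of length $\ell$ consists of an initial half-edge index and $\ell-1$ nonzero shifts in $\mathbb Z_d$. From a given node it traces a path: at each intermediate node, the departure index is the arrival index plus the next shift. There are $db^{\ell-1}$ itineraries of length $\ell$. In a simple graph they correspond exactly to the non-backtracking paths from that node. We expose pairs as they are traversed.

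**An exposure bound.** Condition on the pairs exposed so far. Fix a starting node, an itinerary of length $\ell$, and a set $U$ of nodes. Assume that at most $n/2$ pairs will have been exposed after the tracing. Then
$$\Pr\big(\text{the path is self-avoiding, exposes a new pair, and ends in }U\big)\le\frac{2\ell|U|}n.\tag{11}$$

Indeed, suppose the last new pair is exposed at step $i$. Given everything exposed before that step, the arrival half-edge is uniform among at least $dn-n-1\ge dn/2$ choices. Since the path is self-avoiding, the remaining steps use only pairs exposed before step $i$. Given the itinerary, these steps can be reversed, so the final arrival half-edge determines the arrival half-edge at step $i$. Hence at most $d|U|$ choices succeed. Summing over $i$ proves (11).

**Part (a).** Trace a fixed itinerary of length $\tau$ from a fixed node. The path fails to be self-avoiding with probability $O(\tau^2/n)$. If it is self-avoiding, then any self-avoiding path between two of its nodes, other than its own segment, uses an unexposed pair. By (11) with $|U|=1$, rigidity then fails with probability at most
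$$\tau\sum_{\ell:\ b^\ell\le n/L^4}db^{\ell-1}\,\frac{2\ell}n=O(1/L).$$
The expected fraction of non-rigid paths is thus $o(1)$, and Markov's inequality gives (a).

**Part (b).** Name the super-nodes by elements of $[n]$. Fix the following data:

- an integer $s\le n$;
- a directed graph $\Gamma$ with positive out-degrees and $M$ edges;
- sets $\mathcal A,\mathcal B$ of (node, super-node) pairs, where each super-node occurs at most $s$ times in $\mathcal B$.

These data define the links from $\mathcal A$ to $\mathcal B$ without reference to clusters. Put $\nu=M+|\mathcal A|+|\mathcal B|$ and $r=8L\nu$. If $rL>n/2$, the claimed bound exceeds the number of edges. So assume $rL\le n/2$.

Suppose more than $rL$ edges lie on links from $\mathcal A$ to $\mathcal B$. Go through $\mathcal A$ in a fixed order. For each item, keep selecting links from it to $\mathcal B$ as long as some such link has an edge not on any previously selected link. Links have at most $L$ edges, so at least $r$ are selected. The starting items of the first $r$ form a nondecreasing sequence in $\mathcal A$. There are at most $2^{\nu+r}$ such sequences.

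From a super-node $X$, the simple random walk on $\Gamma$ follows each $\ell$-step path satisfying (4) with probability at least $b^\ell/K$. So there are at most $Kb^{-\ell}$ such paths. Consequently, an $\ell$-step link from a given item to $\mathcal B$ must end in a predetermined set of at most $sKb^{-\ell}=nL^{-4}b^{-\ell}$ nodes.

Expose the $r$ links in order, apply (11) to each, and sum over their itineraries. The probability that such links exist is at most
$$2^{\nu+r}\Big(\sum_{\ell=1}^Ldb^{\ell-1}\cdot2\ell\,L^{-4}b^{-\ell}\Big)^r\le2^{\nu+r}\Big(\frac3{L^2}\Big)^r\le2^{\nu-r}\le2^\nu n^{-8\nu}.$$
For each $\nu$, there are at most $n(3n^2)^\nu$ choices of $(s,\Gamma,\mathcal A,\mathcal B)$. The total failure probability is at most $n\sum_{\nu\ge1}(6n^{-6})^\nu=o(1)$. ∎

## VI. Supplementary: Proof of Lemma 3

Let $p=L^{-5}$, and write $w(S)$ for the total weight of a set $S$ of items. Form two independent random sets $\mathcal A$ and $\mathcal B$, each containing every item $\xi$ independently with probability $pw(\xi)$. Both have expected size $pn$.

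Say that $(\xi,\zeta)$ is *joined through* an arc $f$ if some link from $\xi$ to $\zeta$ traverses $f$. Declare $f$ busy if, with probability at least $1/4$, some pair in $\mathcal A\times\mathcal B$ is joined through $f$. By Lemma 2(b) and $M\le pn$, the number of busy arcs is at most
$$4\cdot2\cdot8dL^2\cdot3pn=192\,dn/L^3 .$$
There are $dn$ arcs in total, so this is the required fraction.

Fix an arc $f$ that is not busy. Let $H_f^-$ be the set of items $\xi$ with
$$p\,w\big(\{\zeta:(\xi,\zeta)\text{ is joined through }f\}\big)\ge1 .$$
Define $H_f^+$ symmetrically for the second member of the pair. Then
$$w(H_f^-)<1/p,\qquad w(H_f^+)<1/p.\tag{12}$$
To see this, suppose $w(H_f^-)\ge1/p$. Then $\mathcal A$ meets $H_f^-$ with probability at least $1-1/e$. Given $\mathcal A$ and an item in the intersection, $\mathcal B$ contains a partner of that item with probability at least $1-1/e$. Since $(1-1/e)^2>1/4$, the arc would be busy. The same argument applies to $H_f^+$.

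Call $(\xi,\zeta)$ *light at $f$* if it is joined through $f$, $\xi\notin H_f^-$, and $\zeta\notin H_f^+$. Let $Z$ count the light pairs in $\mathcal A\times\mathcal B$. In the expansion of $\mathbb EZ^2$, identical pairs contribute $\mathbb EZ$. Pairs sharing only their first item contribute at most $\mathbb EZ$, by lightness, and so do pairs sharing only their second item. The remaining terms contribute at most $(\mathbb EZ)^2$. Thus
$$\frac14>\Pr(Z>0)\ge\frac{\mathbb EZ}{\mathbb EZ+3}.$$
It follows that $\mathbb EZ<1$, that is,
$$\sum_{(\xi,\zeta)\text{ light at }f}w(\xi)w(\zeta)<p^{-2}.\tag{13}$$

For a node $v$, let $H^-(v)$ consist of all items $(v,X)$ together with the sets $H_f^-$ for the non-busy arcs $f$ entering $v$. Let $H^+(v)$ consist of all items $(v,X)$ together with the sets $H_f^+$ for the non-busy arcs $f$ leaving $v$. By (12), each of these two sets has weight at most $(d+1)/p$.

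Now consider a clean pair $(\xi,\zeta)$ that is not light at any non-busy arc. Take a link $u_0,\dots,u_\ell$ from $\xi$ to $\zeta$ with no busy arc. Let $i$ be the largest index with $\xi\in H^-(u_i)$; it exists because $\xi\in H^-(u_0)$. We claim that $\zeta\in H^+(u_i)$.

If $i=\ell$, this holds by definition. If $i<\ell$, let $f=(u_i,u_{i+1})$. The maximality of $i$ gives $\xi\notin H_f^-$. Since the pair is not light at $f$, we get $\zeta\in H_f^+\subseteq H^+(u_i)$.

So every clean pair either is light at some non-busy arc or lies in $H^-(v)\times H^+(v)$ for some node $v$. By (13), the sum in (5) is at most
$$dn\,p^{-2}+n(d+1)^2p^{-2}\le3d^2L^{10}n.\qquad∎$$

## VII. Supplementary: Proof of Theorem 4

We count the graphs that violate the bound. Fix $s$, a super-graph with $M<\min\{n/\log n,\ cN^{2-2/d}\}$ super-edges, and cluster sizes $n_X\le s$ summing to $n$. Since $m\le M<n/\log n$, there are $e^{O(n)}$ such choices.

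Put $P=\prod_Xn_X^{n_X}\le s^n$. The number of assignments $v\mapsto X(v)$ with these cluster sizes is a multinomial coefficient, which is at most $n^n/P$.

Fix an assignment. Every edge $\{u,v\}$ of $\mathcal G$ must be a pair for which $(X(u),X(v))$ is a super-edge. Give each such pair the weight $1/(n_{X(u)}n_{X(v)})$. The total weight is at most $M$. In any $d$-regular graph formed from these pairs, the product of the edge weights is exactly $P^{-d}$. So there are at most $P^dM^{dn/2}/(dn/2)!$ such graphs.

The number of labeled $d$-regular graphs is at least $e^{-O(n)}n^{dn/2}$ [16]. The fraction that violate the bound is therefore at most the largest value, over the choices above, of
$$e^{O(n)}\Big(\frac{s^{d-1}M^{d/2}}{n^{d-1}}\Big)^n=e^{O(n)}\Big(\frac M{N^{2-2/d}}\Big)^{dn/2}\le e^{O(n)}c^{dn/2}.$$
The implied constant does not depend on $c$, so this tends to zero when $c$ is small enough. ∎
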